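\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Id}{\mathrm I}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\kL}{\kappa_{\mathrm L}}
\newcommand{\kR}{\kappa_{\mathrm R}}
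\newcommand{\kLR}{\kappa_{\mathrm{LR}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hu}{\widehat u}
\newcommand{\hv}{\widehat v}
\newcommand{\toP}{\xrightarrow{\ \mathbb P\ }}
\newcommand{\oP}{o_{\mathbb P}(1)}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[A short proof for mesoscopic rectangular spikes]{Mesoscopic Rectangular Spikes without Contours:\\ A Short Proof of the Transfer Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60B20; Secondary 15B52, 47A55}
\keywords{Spiked models, singular subspaces, subspace local law, Schur complement, spectral measure}

\begin{document}

\begin{abstract}
Add a signal of growing rank to a large rectangular noise matrix. Shmalo recently showed that if the resolvent of the noise is asymptotically scalar on the left and right signal spaces, and the signal is not too strong, then the outlying singular values, their spectral projectors and their empirical laws are the ones predicted by the rank-one theory. We give a short proof of these three theorems.

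The signal shifts the inverse of the compressed resolvent by a constant matrix, so it cancels when the observation is compared with a direct sum of one-spike models. Sylvester's law of inertia then gives the singular values, and the Stone--Weierstrass theorem gives the singular subspaces. The proof uses the hypothesis only on the real axis and needs no condition on the size of the spikes.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{The problem}
A large table of measurements contains noise and, hidden in it, some meaningful directions. You compute its singular-value decomposition. Which of the top singular values come from those directions, and how closely do the singular vectors point along them?

The usual model for this question is
\begin{equation}\label{eq:model}
 W_n=X_n+U_n\Theta_nV_n^*\in\F^{n\times m},\qquad \F\in\{\R,\C\},\quad n\le m,\quad n/m\to c\in(0,1].
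\end{equation}
Here $X_n$ is noise, $U_n$ and $V_n$ have $r_n$ orthonormal columns, and the diagonal matrix $\Theta_n$ lists the spike strengths. For fixed rank, Benaych-Georges and Nadakuditi~\cite{BGN} showed that a spike of strength $\theta$ above a threshold $\theta_\star$ creates an outlier at an explicit point $\rho(\theta)$, with explicit left and right overlaps.

Shmalo~\cite{Sh} extended this to growing rank. His hypothesis, a \emph{subspace local law}, says that the noise resolvent compressed to the signal space, $\cG$, is close in operator norm to a diagonal matrix $\cM$ built from two scalar functions. His main results transfer this law to the outlier values, to the compressed outlier projectors, and to the empirical laws of outliers and overlaps \cite[Theorems~3.2, 3.7 and~3.11]{Sh}.

Each of the three has its own argument there. The values use a weighted perturbation bound for matrix square roots. The projectors use a homotopy of determinants, the argument principle and a stability estimate on contours. The overlap laws use the Helffer--Sj\"ostrand calculus with estimates close to the real axis. In all three the error $\cG-\cM$ gets multiplied by the matrix $\cK$ of spike strengths, so a further hypothesis is needed to keep the product small. Our purpose is to prove the same theorems without these tools and without that hypothesis.

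\subsection{What is new}
There are three changes.

\smallskip\noindent\emph{1. The signal cancels.}
Let $\cT$ be the compressed resolvent of the observation, and $\cT_0$ that of a direct sum of one-spike models with the same strengths. Then $\cT^{-1}=\cG^{-1}-\cK$ and $\cT_0^{-1}=\cM^{-1}-\cK$, so
\begin{equation}\label{eq:cancel}
 \cT-\cT_0=\cT\,(\cM^{-1}-\cG^{-1})\,\cT_0 .
\end{equation}
The middle factor does not contain $\cK$. At a nonreal point $\zeta$ the outer factors have norm at most $1/|\Im\zeta|$. No stability estimate is left to prove.

\smallskip\noindent\emph{2. One approximation step treats all singular subspaces.}
Compressed functional calculus is a contraction in every dimension. Convergence at each fixed nonreal $\zeta$ therefore extends to continuous test functions. The projector theorem is then one choice of test function, and the overlap laws follow by taking traces.

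\smallskip\noindent\emph{3. Fewer hypotheses.}
Of the five standing assumptions in \cite[Section~2]{Sh}, we use only the real subspace law. The spikes may diverge at any speed, and we locate all outliers at once, including the nearly critical and the diverging ones.

\subsection{Relation with the literature}
The threshold phenomenon goes back to Baik, Ben Arous and P\'ech\'e~\cite{BBP}. Huang~\cite{Huang} treated bounded Hermitian perturbations of rank $o(n)$. He obtained the outlier locations, their empirical law and the projections of individual outlier eigenvectors. The operator-norm statements about whole outlier subspaces that concern us here are due to Shmalo~\cite{Sh}, whose proof is the only earlier one we know. A more recent abstract theorem of Geng, He, Liu and Zou \cite[Theorem~2.3]{GHLZ} deduces outlier locations from an isotropic law by determinants and Rouch\'e's theorem, at fixed rank.

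The paper~\cite{Sh} also verifies the subspace law for several ensembles, and gives a contour principle for nonscalar deterministic equivalents. We do not revisit those parts.

\subsection{Where the arguments come from}
The tools are classical. Lemma~\ref{lem:schur} combines the matrix form of the Aronszajn--Krein formula (see~\cite{GT}) with Haynsworth's inertia formula~\cite{Hay}. Counting outliers by inertia, and comparing the counts in the semidefinite order, is Huang's method~\cite{Huang}. We apply it to $\cG^{-1}-\cK$ with a multiplicative comparison, which makes it uniform in the strengths.

Noiry~\cite{Noiry} read overlaps from the atoms of the spectral measure in the direction of a spike; see also~\cite{Au}. We use the matrix-valued version of this idea in growing dimension. Lemma~\ref{lem:continuity} adapts the textbook proof that norm resolvent convergence implies convergence of continuous functions \cite[Theorem~VIII.20]{RS}.

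From~\cite{Sh} we take the setting, the one-spike operator, which appears there in Lemma~4.7 as a device for bounding an inverse, and its residue, whose entries give the overlaps of~\cite{BGN}. The proof of \cite[Theorem~3.11]{Sh} also contains a differently grouped form of \eqref{eq:cancel} and, under the stronger hypotheses, our Theorem~\ref{thm:transfer}(b) for smooth functions. Our contribution is to group the identity so that $\cK$ drops out, and to see that soft approximation then suffices. No result of~\cite{Sh} is used in the proofs.

\subsection{Organization}
Section~\ref{sec:setup} fixes notation and the hypothesis. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:consequences} records the usual corollaries and an example.

\section{Setup and the hypothesis}\label{sec:setup}

\subsection{Signal and linearization}
We usually drop the index $n$. The symbol $\norm{\cdot}$ denotes the operator norm, and ``w.h.p.'' means with probability tending to one. All matrices in \eqref{eq:model} may be random and dependent, and the rank $1\le r\le n$ is unrestricted. Write $\Theta=\diag(\theta_1,\dots,\theta_r)$ with $\theta_1\ge\dots\ge\theta_r>0$, and put $\theta_i=0$ for $r<i\le n$. Fix a singular-value decomposition $W=\sum_{j=1}^n\sigma_j\hu_j\hv_j^*$ with $\sigma_1\ge\dots\ge\sigma_n$, and put $\sigma_{n+1}=0$. Set
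\[
 \cX=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad
 \cE=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad
 \cK=\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix},\qquad
 \cW=\cX+\cE\cK\cE^*.
\]
The map $\cE$ is an isometry. The positive eigenvalues of $\cW$ are the positive $\sigma_j$, with eigenvectors $(\hu_j,\hv_j)/\sqrt2$. Hence, for $f$ vanishing on $(-\infty,0]$,
\begin{equation}\label{eq:blocks}
 \cE^*f(\cW)\cE=\frac12\sum_{j=1}^nf(\sigma_j)
 \begin{pmatrix}U^*\hu_j\hu_j^*U&U^*\hu_j\hv_j^*V\\ V^*\hv_j\hu_j^*U&V^*\hv_j\hv_j^*V\end{pmatrix}.
\end{equation}
We identify $\C^{2r}$ with $(\C^2)^{\oplus r}$ by pairing the coordinates $i$ and $r+i$. For instance, $\cK=\bigoplus_{i\le r}\bigl(\begin{smallmatrix}0&\theta_i\\\theta_i&0\end{smallmatrix}\bigr)$.

\subsection{The outlier map and the overlap weights}
Let $\mu$ be a compactly supported probability measure on $[0,\infty)$, and let $b=\sqrt{\max\supp\mu}$. In applications $\mu$ is the limiting spectral law of $XX^*$. For $\zeta\notin[-b,b]$ put
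\[
 \phi(\zeta)=\int\frac{\zeta}{\zeta^2-x}\,\mu(\mathrm dx),\qquad
 \widetilde\phi(\zeta)=c\phi(\zeta)+\frac{1-c}{\zeta},\qquad d=\phi\widetilde\phi,
\]
and for real $z>b$ put $\vartheta(z)=d(z)^{-1/2}$.

On $(b,\infty)$ the functions $z\phi(z)=\int(1-x/z^2)^{-1}\mu(\mathrm dx)$ and $z\widetilde\phi(z)$ are nonincreasing and tend to $1$. Thus $\phi(z),\widetilde\phi(z)\ge1/z$, and $\vartheta(z)/z$ is nondecreasing. In particular $\vartheta'>0$ and $d'<0$, and $\vartheta$ maps $(b,\infty)$ onto $(\theta_\star,\infty)$, where $\theta_\star=\vartheta(b+)\ge0$.

Let $\rho$ be the inverse of $\vartheta$, extended by $\rho=b$ on $[0,\theta_\star]$, and write $\rho_i=\rho(\theta_i)$. The function $\rho$ is continuous and nondecreasing, and $\rho(\theta)/\theta$ is nonincreasing. Therefore
\begin{equation}\label{eq:homog}
 \rho((1+\eta)\theta)\le(1+\eta)\rho(\theta),\qquad
 \rho((1-\eta)\theta)\ge(1-\eta)\rho(\theta)\qquad(\theta\ge0,\ 0\le\eta<1).
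\end{equation}

For $\theta>\theta_\star$ and $\rho=\rho(\theta)$, the overlap weights are the entries of
\begin{equation}\label{eq:kappa}
 \kappa(\theta)=\begin{pmatrix}\kL(\theta)&\kLR(\theta)\\\kLR(\theta)&\kR(\theta)\end{pmatrix}
 :=-\frac{2}{\theta^2d'(\rho)}\begin{pmatrix}\phi(\rho)&1/\theta\\1/\theta&\widetilde\phi(\rho)\end{pmatrix}.
\end{equation}
They are positive and continuous, and $\kLR^2=\kL\kR$. For $\theta\le\theta_\star$ set $\kappa(\theta)=0$.

\subsection{The subspace local law}
Define
\[
 \cG(\zeta)=\cE^*(\zeta-\cX)^{-1}\cE,\qquad
 \cM(\zeta)=\diag\bigl(\phi(\zeta)\Id_r,\ \widetilde\phi(\zeta)\Id_r\bigr).
\]

\begin{assumption}[Real subspace local law]\label{ass:law}
To each compact interval $I\subset(b,\infty)$ there corresponds a deterministic sequence $\eps_n(I)\downarrow0$ for which, w.h.p.,
\begin{equation}\label{eq:law}
 \norm X<\min I\qquad\text{and}\qquad\sup_{z\in I}\norm{\cG(z)-\cM(z)}\le\eps_n(I).
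\end{equation}
\end{assumption}

\begin{remark}[Comparison of hypotheses]
This is Assumption~2.3 of~\cite{Sh}. It is a hypothesis of Theorem~3.2 there. Theorems~3.7 and~3.11 there assume $\norm X\to b$ in probability and the same estimate on all compact subsets of $\C\setminus[-b,b]$, which together imply it. All three also assume $d(b+)<\infty$ and the weighted condition $\norm{(\cG-\cM)\cK}+\norm{\cK(\cG-\cM)}\to0$. We need neither. The weighted condition is a real restriction: rescaling $\Theta$ multiplies its left side by an arbitrary factor and does not affect \eqref{eq:law}.
\end{remark}

\section{Main results}\label{sec:main}

Assumption~\ref{ass:law} is in force from now on. Functions in $C_c((b,\infty))$ are extended by zero to $\R$.

\subsection{The transfer theorem}
The first statement holds for arbitrary strengths, with no gaps of any kind.

\begin{theorem}[Transfer of values and of spectral measures]\label{thm:transfer}
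\leavevmode
\begin{enumerate}
\item[(a)] The singular values satisfy
\[
 \Delta_n:=\max_{1\le i\le n}\bigl|\max(\sigma_i,b)-\rho_i\bigr|\toP0 .
\]
\item[(b)] For every $f\in C_c((b,\infty))$,
\[
 \Bigl\lVert\,\cE^*f(\cW)\cE-\frac12\bigoplus_{i=1}^rf(\rho_i)\,\kappa(\theta_i)\Bigr\rVert\toP0 .
\]
\end{enumerate}
\end{theorem}

The next three theorems are Theorems~3.2, 3.7 and~3.11 of~\cite{Sh}, under our single hypothesis.

\subsection{Outlier locations with a rate}

\begin{theorem}[Local matching]\label{thm:values}
Fix $\delta>0$ and $L>\theta_\star+\delta$, and let $I=[s,t]\subset(b,\infty)$ contain $\rho([\theta_\star+\delta,L])$ in its interior. Put $\eta_n=2t^2\eps_n(I)$ and $k=\#\{i:\theta_i\ge\theta_\star+\delta\}$. Then, w.h.p.,
\[
 |\sigma_i-\rho_i|\le\eta_n\quad\text{for all $i$ with }\theta_\star+\delta\le\theta_i\le L,
 \qquad\text{and}\qquad
 \sigma_{k+1}\le\rho(\theta_\star+\delta)+\eta_n .
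\]
\end{theorem}

If $\theta_1\le L$, this bounds the bottleneck distance between $\{\sigma_i\}_{i\le k}$ and $\{\rho_i\}_{i\le k}$. The rate is linear in $\eps_n(I)$, as in \cite[Remark~3.3]{Sh} for bounded spikes. Here the constant does not depend on the other strengths.

\subsection{Outlier singular subspaces}

\begin{theorem}[Compressed projectors]\label{thm:projectors}
Let $J$ be a finite union of intervals with compact closure in $(b,\infty)$. Suppose that for some $\gamma>0$, w.h.p., $\dist(\rho_i,\partial J)\ge\gamma$ for all $i\le r$. Then, w.h.p., no $\sigma_i$ lies on $\partial J$ and $\{i:\sigma_i\in J\}=\{i:\rho_i\in J\}$. Moreover,
\begin{equation}\label{eq:projector}
 \Bigl\lVert\,\cE^*\one_J(\cW)\cE-\frac12\bigoplus_{i=1}^r\one_J(\rho_i)\,\kappa(\theta_i)\Bigr\rVert\toP0 .
\end{equation}
Equivalently, up to errors that tend to zero in operator norm and in probability,
\begin{align*}
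 U^*\Bigl(\sum_{\sigma_j\in J}\hu_j\hu_j^*\Bigr)U&\approx\diag\bigl(\one_J(\rho_i)\kL(\theta_i)\bigr)_{i\le r},\\
 V^*\Bigl(\sum_{\sigma_j\in J}\hv_j\hv_j^*\Bigr)V&\approx\diag\bigl(\one_J(\rho_i)\kR(\theta_i)\bigr)_{i\le r},\\
 U^*\Bigl(\sum_{\sigma_j\in J}\hu_j\hv_j^*\Bigr)V&\approx\diag\bigl(\one_J(\rho_i)\kLR(\theta_i)\bigr)_{i\le r}.
\end{align*}
\end{theorem}

Separation from $\partial J$ is part of the definition of a stable window in \cite[Definition~3.6]{Sh}, so every stable window is covered.

\subsection{Empirical outlier and overlap measures}
Let $H_n^+$ be the restriction of $r^{-1}\sum_{i\le r}\delta_{\theta_i}$ to $(\theta_\star,\infty)$, and put
\[
 w_j^{\mathrm L}=\norm{U^*\hu_j}^2,\qquad
 w_j^{\mathrm R}=\norm{V^*\hv_j}^2,\qquad
 w_j^{\mathrm{LR}}=\tr(U^*\hu_j\hv_j^*V).
\]

\begin{theorem}[Empirical laws]\label{thm:empirical}
Suppose that $H_n^+\to H^+$ vaguely on $(\theta_\star,\infty)$ in probability, where $H^+$ is a deterministic finite measure. Then for every $f\in C_c((b,\infty))$ and $\alpha\in\{\mathrm L,\mathrm R,\mathrm{LR}\}$,
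\[
 \frac1r\sum_{j=1}^nf(\sigma_j)\toP\int (f\circ\rho)\dd H^+,\qquad
 \frac1r\sum_{j=1}^nf(\sigma_j)\,w_j^\alpha\toP\int(f\circ\rho)\,\kappa_\alpha\dd H^+ .
\]
That is, the outlier measure and the three overlap measures converge vaguely on $(b,\infty)$, in probability, to $\rho_\#H^+$ and $\rho_\#(\kappa_\alpha H^+)$.
\end{theorem}

\section{Transfer from the real subspace law}\label{sec:proofs}

We begin with one block factorization. At a real point it counts outliers, which gives Theorem~\ref{thm:values}. At a nonreal point it gives \eqref{eq:cancel}. An approximation lemma then yields Theorem~\ref{thm:transfer}, from which the other two theorems are read off.

\subsection{The Schur complement}

\begin{lemma}[The signal shifts the Schur complement]\label{lem:schur}
Let $A$ be a bounded self-adjoint operator on a Hilbert space $\mathcal H$, let $E:\C^q\to\mathcal H$ be an isometry, and let $K$ be a Hermitian $q\times q$ matrix. Put $G(\zeta)=E^*(\zeta-A)^{-1}E$.
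\begin{enumerate}
\item[(a)] For $\zeta\notin\R$, the matrices $G(\zeta)$ and $G(\zeta)^{-1}-K$ are invertible, and
\[
 E^*(\zeta-A-EKE^*)^{-1}E=\bigl(G(\zeta)^{-1}-K\bigr)^{-1}.
\]
\item[(b)] If $\dim\mathcal H<\infty$ and $z>\norm A$, then $A+EKE^*$ has as many eigenvalues above $z$ as $G(z)^{-1}-K$ has negative eigenvalues.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A$ in blocks with respect to the range of $E$ and its orthogonal complement. Let $\zeta$ be nonreal, or real and larger than $\norm A$. Then $D=\zeta-A_{22}$ is invertible. With $S=\zeta-A_{11}-A_{12}D^{-1}A_{21}$, which does not depend on $K$,
\[
 \zeta-A-EKE^*=
 \begin{pmatrix}\Id&-A_{12}D^{-1}\\0&\Id\end{pmatrix}
 \begin{pmatrix}S-K&0\\0&D\end{pmatrix}
 \begin{pmatrix}\Id&0\\-D^{-1}A_{21}&\Id\end{pmatrix}.
\]
Whenever the left side is invertible, so is $S-K$, and the upper left block of the inverse is $(S-K)^{-1}$. Taking $K=0$ gives $S=G(\zeta)^{-1}$, and (a) follows. In case (b), $D$ is positive definite and the outer factors are adjoint to each other, so Sylvester's law of inertia applies.
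\end{proof}

\subsection{Counting at one level}

\begin{lemma}[Level test]\label{lem:level}
Let $z>\max(b,\norm X)$, and suppose that $z^2\norm{\cG(z)-\cM(z)}\le h\le z/2$. Then for every $i\le n$,
\[
 \rho_i>z+2h\quad\Longrightarrow\quad\sigma_i>z\quad\Longrightarrow\quad\rho_i>z-h .
\]
\end{lemma}

\begin{proof}
Evaluate all functions at $z$, and put $\eta=h/z\le1/2$. Since $\cM\succeq z^{-1}\Id$, we have $(1-\eta)\cM\preceq\cG\preceq(1+\eta)\cM$. Inversion reverses the order of positive definite matrices, so
\[
 \bigl((1+\eta)\cM\bigr)^{-1}-\cK\ \preceq\ \cG^{-1}-\cK\ \preceq\ \bigl((1-\eta)\cM\bigr)^{-1}-\cK .
\]
For $a>0$, the $i$th $2\times2$ block of $(a\cM)^{-1}-\cK$ has positive trace and determinant $\vartheta(z)^2/a^2-\theta_i^2$. It has one negative eigenvalue if $\rho(a\theta_i)>z$, and none otherwise. Lemma~\ref{lem:schur}(b) and the min--max principle give
\[
 \#\{i:\rho((1-\eta)\theta_i)>z\}\ \le\ \#\{i:\sigma_i>z\}\ \le\ \#\{i:\rho((1+\eta)\theta_i)>z\}.
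\]
The three sets are initial segments of $\{1,\dots,n\}$, so each is contained in the next. By \eqref{eq:homog}, $(1-\eta)\rho_i>z$ implies $\sigma_i>z$, which implies $(1+\eta)\rho_i>z$. Finally, $z/(1-\eta)\le z+2h$ and $z/(1+\eta)\ge z-h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Put $h=t^2\eps_n(I)$. For large $n$, on the event \eqref{eq:law}, Lemma~\ref{lem:level} applies at every $z\in I$, and the levels used below lie in $I$. Let $\theta_\star+\delta\le\theta_i\le L$. The level $z=\rho_i+h$ gives $\sigma_i\le\rho_i+h$, and levels $z\uparrow\rho_i-2h$ give $\sigma_i\ge\rho_i-2h$. If $k<n$, then $\rho_{k+1}\le\rho(\theta_\star+\delta)$, so the level $z=\rho(\theta_\star+\delta)+h$ gives $\sigma_{k+1}\le z$. If $k=n$, then $\sigma_{k+1}=0$.
\end{proof}

\subsection{From resolvents to continuous functions}
Write $g_\zeta(x)=(\zeta-x)^{-1}$. For a closed set $\Sigma\subset\R$, let $C_0(\Sigma)$ be the space of continuous functions on $\Sigma$ vanishing at infinity, with the supremum norm. For compact $\Sigma$ it contains all continuous functions.

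\begin{lemma}[Continuity of compressions]\label{lem:continuity}
Let $\Sigma\subset\R$ be closed. Let $Z\subset\C\setminus\Sigma$ be nonempty, invariant under conjugation, and without isolated points. Let $A_n,B_n$ be random self-adjoint operators whose spectra lie in $\Sigma$ w.h.p., and let $E_n,F_n$ be isometries from $\C^{q_n}$ into the spaces on which they act. If
\begin{equation}\label{eq:continuity}
 \norm{E_n^*g(A_n)E_n-F_n^*g(B_n)F_n}\toP0
\end{equation}
for $g=g_\zeta$ and every $\zeta\in Z$, then \eqref{eq:continuity} holds for every $g\in C_0(\Sigma)$.
\end{lemma}

\begin{proof}
The matrix in \eqref{eq:continuity} is linear in $g$ and has norm at most $2\sup_\Sigma|g|$, whatever $q_n$ is. So the functions satisfying \eqref{eq:continuity} form a closed subspace of $C_0(\Sigma)$. It contains the closed span $\mathcal A$ of $\{g_\zeta:\zeta\in Z\}$. For $w\ne\zeta$ we have $g_\zeta g_w=(g_\zeta-g_w)/(w-\zeta)$, and letting $w\to\zeta$ in $Z$ shows that $g_\zeta^2\in\mathcal A$. Thus $\mathcal A$ is an algebra. It is closed under conjugation, separates points and vanishes nowhere. By the Stone--Weierstrass theorem, $\mathcal A=C_0(\Sigma)$.
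\end{proof}

\subsection{The comparison model}
Let $\mu_{\mathrm L}$ be the law of $\pm\sqrt x$, where $x$ has law $\mu$ and the sign is independent and uniform. Let $\mu_{\mathrm R}=c\mu_{\mathrm L}+(1-c)\delta_0$. On $L^2(\mu_{\mathrm L})\oplus L^2(\mu_{\mathrm R})$, let $A$ be multiplication by the variable, and let $e$ embed $\C^2$ as pairs of constant functions. Then $\norm A\le b$ and $e^*(\zeta-A)^{-1}e=\diag(\phi(\zeta),\widetilde\phi(\zeta))$. The one-spike operator is
\[
 A_\theta=A+e\begin{pmatrix}0&\theta\\\theta&0\end{pmatrix}e^* .
\]

\begin{lemma}[The one-spike spectral measure above the edge]\label{lem:atom}
For $\theta\ge0$ and $f\in C_c((b,\infty))$, we have $e^*f(A_\theta)e=\frac12f(\rho(\theta))\,\kappa(\theta)$.
\end{lemma}

\begin{proof}
By the spectral theorem, $e^*f(A_\theta)e=\int f\dd\nu$ for a $2\times2$ matrix $\nu$ of finite complex measures. By Lemma~\ref{lem:schur}(a), its Stieltjes transform is
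\[
 \int\frac{\nu(\mathrm dx)}{\zeta-x}
 =\begin{pmatrix}1/\phi&-\theta\\-\theta&1/\widetilde\phi\end{pmatrix}^{-1}
 =\frac1{1-\theta^2d}\begin{pmatrix}\phi&\theta d\\\theta d&\widetilde\phi\end{pmatrix}
 \qquad(\zeta\notin\R).
\]
If $\theta\le\theta_\star$, the denominator has no zero in $(b,\infty)$. If $\theta>\theta_\star$, its only zero there is $\rho(\theta)$. That zero is simple because $d'<0$, and by \eqref{eq:kappa} the residue is $\frac12\kappa(\theta)$. In both cases the Stieltjes transform $F$ of $\nu'=\nu-\frac12\kappa(\theta)\delta_{\rho(\theta)}$ extends continuously across $(b,\infty)$. Stieltjes inversion gives
\[
 \int f\dd\nu'=\lim_{y\downarrow0}\frac1{2\pi\ii}\int f(x)\bigl(F(x-\ii y)-F(x+\ii y)\bigr)\dd x=0 .\qedhere
\]
\end{proof}

Now take one copy for each spike:
\[
 \cX_0=A^{\oplus r},\qquad\cE_0=e^{\oplus r},\qquad
 \cW_0=\cX_0+\cE_0\cK\cE_0^*=\bigoplus_{i=1}^rA_{\theta_i}.
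\]
This model satisfies the subspace law exactly, since $\cE_0^*(\zeta-\cX_0)^{-1}\cE_0=\cM(\zeta)$.

\subsection{Proof of the transfer theorem}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
For any $B>b$, Assumption~\ref{ass:law} lets us apply Lemma~\ref{lem:continuity} to $\cX$ and $\cX_0$ with $\Sigma=[-B,B]$ and $Z=(B,\infty)$. Hence
\begin{equation}\label{eq:noise}
 \norm{\cE^*g(\cX)\cE-\cE_0^*g(\cX_0)\cE_0}\toP0\qquad\text{for every continuous }g:\R\to\C .
\end{equation}

\emph{Part (b).} Fix $\zeta\notin\R$. Taking $g=g_\zeta$ in \eqref{eq:noise} gives $\norm{\cG(\zeta)-\cM(\zeta)}\to0$ in probability. Since $\norm{\cM(\zeta)^{-1}}$ is a constant independent of $n$, also $\norm{\cG(\zeta)^{-1}-\cM(\zeta)^{-1}}\to0$ in probability. Put
\[
 \cT=\cE^*(\zeta-\cW)^{-1}\cE,\qquad\cT_0=\cE_0^*(\zeta-\cW_0)^{-1}\cE_0 .
\]
Both have norm at most $1/|\Im\zeta|$. By Lemma~\ref{lem:schur}(a), $\cT_0^{-1}-\cT^{-1}=\cM(\zeta)^{-1}-\cG(\zeta)^{-1}$, so
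\[
 \norm{\cT-\cT_0}=\norm{\cT(\cT_0^{-1}-\cT^{-1})\cT_0}
 \le\frac{\norm{\cM(\zeta)^{-1}-\cG(\zeta)^{-1}}}{|\Im\zeta|^2}\toP0 .
\]
Lemma~\ref{lem:continuity}, with $\Sigma=\R$ and $Z=\C\setminus\R$, shows that $\norm{\cE^*f(\cW)\cE-\cE_0^*f(\cW_0)\cE_0}\to0$ in probability for every $f\in C_0(\R)$. For $f\in C_c((b,\infty))$, Lemma~\ref{lem:atom} evaluates the second term as $\frac12\bigoplus_if(\rho_i)\kappa(\theta_i)$.

\emph{Part (a).} Fix $s>B>b$, and let $a_{n,p}$ be the norm in \eqref{eq:noise} for $g(x)=x^p$. Then $a_{n,0}=0$. On the event $\norm X\le B$ we have $a_{n,p}\le2B^p$, and expanding both resolvents in powers of $1/z$ gives
\[
 h_n:=\sup_{z\ge s}z^2\norm{\cG(z)-\cM(z)}\le\sum_{p\ge1}s^{1-p}a_{n,p}.
\]
Each term tends to zero in probability and the series is dominated by a geometric one. So $h_n\to0$ in probability, and w.h.p.\ Lemma~\ref{lem:level} applies at every $z\ge s$ with $h=h_n$. At the levels $z=\max(s,\rho_i+h_n)$ and $z=\max(s,\sigma_i)$ it gives, for all $i$,
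\[
 \sigma_i\le\max(s,\rho_i+h_n),\qquad\rho_i\le\max(s,\sigma_i)+2h_n .
\]
As $\rho_i\ge b$, it follows that $\Delta_n\le s-b+2h_n$ w.h.p. Since $s>b$ was arbitrary, (a) follows.
\end{proof}

\subsection{Proof of the projector theorem and the empirical laws}

\begin{proof}[Proof of Theorem~\ref{thm:projectors}]
Decrease $\gamma$ so that $b+\gamma\le\inf J$. W.h.p., $\dist(\rho_i,\partial J)\ge\gamma$ for all $i\le n$, and $\Delta_n<\gamma/2$. On this event $\max(\sigma_i,b)$ is more than $\gamma/2$ away from $\partial J$, and it lies in $J$ exactly when $\rho_i$ does. The same is then true of $\sigma_i$. The function
\[
 f(x)=\max\bigl(0,\,1-2\dist(x,J)/\gamma\bigr)
\]
belongs to $C_c((b,\infty))$ and, on this event, agrees with $\one_J$ at every $\rho_i$ and on the spectrum of $\cW$. So \eqref{eq:projector} is Theorem~\ref{thm:transfer}(b) for this $f$. Its blocks are identified by \eqref{eq:blocks}.
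\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:empirical}]
For $j>r$ we have $\sigma_j\le b+\Delta_n$, so w.h.p.\ $f(\sigma_j)=0$ for all such $j$. Also $f(\sigma_j)=f(\max(\sigma_j,b))$, and $f$ is uniformly continuous. Theorem~\ref{thm:transfer}(a) therefore gives
\[
 \frac1r\sum_{j=1}^nf(\sigma_j)=\frac1r\sum_{i=1}^rf(\rho_i)+\oP=\int(f\circ\rho)\dd H_n^++\oP .
\]
Next apply $r^{-1}\tr$, which is bounded by the operator norm, to the $r\times r$ blocks in Theorem~\ref{thm:transfer}(b). By \eqref{eq:blocks},
\[
 \frac1r\sum_{j=1}^nf(\sigma_j)\,w_j^\alpha=\int(f\circ\rho)\,\kappa_\alpha\dd H_n^++\oP .
\]
The integrands belong to $C_c((\theta_\star,\infty))$, so the vague convergence of $H_n^+$ finishes the proof.
\end{proof}

\section{Consequences and an explicit example}\label{sec:consequences}

The corollaries drawn in \cite[Section~3]{Sh} also hold without the extra hypotheses on the resolvent and the strengths.

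\begin{corollary}[Exact separation and subcritical spikes]
\leavevmode
\begin{enumerate}
\item[(a)] Fix $z_0>b$ and $\gamma>0$. If w.h.p.\ $|\theta_i-\vartheta(z_0)|\ge\gamma$ for all $i\le r$, then w.h.p.\ $\#\{j:\sigma_j>z_0\}=\#\{i:\theta_i>\vartheta(z_0)\}$.
\item[(b)] If $\theta_1\le\theta_\star+\oP$, then $\norm W\le b+\oP$. If also $r=o(n)$ and the empirical spectral law of $XX^*$ converges to $\mu$ in probability, then $\norm W\to b$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the $\rho_i$ stay a fixed distance from $z_0$, because $\rho$ is nondecreasing and is strictly increasing near $\vartheta(z_0)$. In (b), $\rho_1\to b$ in probability. Apply Theorem~\ref{thm:transfer}(a) in both cases. For the last claim, Weyl's inequality gives $\norm W\ge\sigma_{r+1}(X)$, and the additional hypotheses give $\sigma_{r+1}(X)\ge b-\oP$.
\end{proof}

\begin{corollary}[Tight clusters and isolated spikes]
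In the setting of Theorem~\ref{thm:projectors}, suppose that $C=\{i:\rho_i\in J\}$ is nonempty and that $\max_{i\in C}|\theta_i-\theta|\to0$ for some $\theta>\theta_\star$. Let $U_C,V_C,\widehat U_C,\widehat V_C$ collect the signal vectors and the singular vectors with indices in $C$. There are unitary matrices $Q_n$, orthogonal if $\F=\R$, such that
\[
 \bigl\lVert U_C^*\widehat U_C-\sqrt{\kL(\theta)}\,Q_n\bigr\rVert
 +\bigl\lVert V_C^*\widehat V_C-\sqrt{\kR(\theta)}\,Q_n\bigr\rVert\toP0 .
\]
The overlaps of $\widehat U_C$ and $\widehat V_C$ with the remaining signal vectors tend to zero in norm, in probability. For $|C|=1$, the two squared overlaps and the cross overlap thus tend to $\kL(\theta)$, $\kR(\theta)$ and $\kLR(\theta)$.
\end{corollary}

\begin{proof}
Put $Y_1=\kL(\theta)^{-1/2}U_C^*\widehat U_C$ and $Y_2=\kR(\theta)^{-1/2}V_C^*\widehat V_C$. By Theorem~\ref{thm:projectors} and $\kLR^2=\kL\kR$, each of $Y_1Y_1^*$, $Y_2Y_2^*$ and $Y_1Y_2^*$ equals $\Id+\oP$. Hence $(Y_1-Y_2)(Y_1-Y_2)^*=\oP$. Take $Q_n$ from a polar decomposition $Y_1=(Y_1Y_1^*)^{1/2}Q_n$. The claim about the remaining vectors is Theorem~\ref{thm:projectors} restricted to the indices outside $C$.
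\end{proof}

\begin{example}[Gaussian noise with arbitrary strengths]
Let $X$ have independent centered Gaussian entries of variance $1/m$, and let the signal be deterministic with $r=o(n)$. By \cite[Theorem~6.2 and Proposition~8.1]{Sh}, Assumption~\ref{ass:law} holds with the Marchenko--Pastur law, and
\[
 b=1+\sqrt c,\qquad\theta_\star=c^{1/4},\qquad
 \rho(\theta)=\frac{\sqrt{(1+\theta^2)(c+\theta^2)}}{\theta}\quad(\theta>\theta_\star).
\]
All the results above then apply to every choice of strengths. For instance, spikes of size $e^n$ may coexist with a cluster of bounded supercritical spikes. Each of them produces an outlier within $\oP$ of $\rho(\theta_i)$, uniformly in $i$, and the bounded cluster keeps its usual overlaps.
\end{example}

\begin{thebibliography}{99}

\bibitem{Au}
B.~Au, \emph{BBP phenomena for deformed random band matrices}, preprint, 2023.

\bibitem{BBP}
J.~Baik, G.~Ben Arous and S.~P\'ech\'e, \emph{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. \textbf{33} (2005), 1643--1697.

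\bibitem{BGN}
F.~Benaych-Georges and R.~R. Nadakuditi, \emph{The singular values and vectors of low rank perturbations of large rectangular random matrices}, J. Multivariate Anal. \textbf{111} (2012), 120--135.

\bibitem{GHLZ}
R.~Geng, Z.~He, D.-Z. Liu and G.~Zou, \emph{BBP transition for deformed inhomogeneous random matrices}, arXiv:2610.24796, 2026.

\bibitem{GT}
F.~Gesztesy and E.~Tsekanovskii, \emph{On matrix-valued Herglotz functions}, Math. Nachr. \textbf{218} (2000), 61--138.

\bibitem{Hay}
E.~V. Haynsworth, \emph{Determination of the inertia of a partitioned Hermitian matrix}, Linear Algebra Appl. \textbf{1} (1968), 73--81.

\bibitem{Huang}
J.~Huang, \emph{Mesoscopic perturbations of large random matrices}, Random Matrices Theory Appl. \textbf{7} (2018); arXiv:1412.4193.

\bibitem{Noiry}
N.~Noiry, \emph{Spectral measures of spiked random matrices}, J. Theoret. Probab. \textbf{34} (2021); arXiv:1903.11731.

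\bibitem{RS}
M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, revised ed., Academic Press, 1980.

\bibitem{Sh}
Y.~Shmalo, \emph{Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces}, arXiv:2608.19594, 2026.

\end{thebibliography}

\end{document}
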